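\documentclass{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title[Fitted norm preconditioners and the Muckenhoupt condition]{Fitted norm preconditioners for the Hodge Laplacian with a variable coefficient and the Muckenhoupt condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boon, Kraus, Luber and Lymbery derived a block diagonal preconditioner for the mixed Hodge Laplacian that is weighted by $1+\alpha$ and is robust in the constant parameter $\alpha$. We ask for which functions $\alpha(x)$ it stays robust. For $k$-forms with $0<k<n$ on a convex polytope in $\R^n$, the condition number is at most a multiple of the Muckenhoupt $A_2$ characteristic of $1+\alpha$, and at least a multiple of the square root of this characteristic taken over interior balls. Both exponents are attained. Among coefficients with bounded contrast near the boundary, robustness is therefore equivalent to the $A_2$ condition.

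For finite element subcomplexes with local commuting projections on quasi-uniform meshes, the upper bound is uniform in the mesh size, and the lower bound holds with exponent $1/4$ for the balls resolved by the mesh. We exhibit a coefficient of contrast $\eta$ with one flat interface for which MINRES needs, in the worst case and on fine meshes, at least of the order of $\sqrt\eta$ iterations. The continuous Darcy problem $k=n$ with the same coefficient remains well conditioned. Replacing $\alpha$ in the weight by a maximal function restores robustness for all $k$, whatever the contrast.
\end{abstract}

\keywords{Preconditioning, Hodge Laplacian, perturbed saddle point, Muckenhoupt weight}
\subjclass[2020]{65N22, 65F08, 65N30, 42B20, 58A14}
\maketitle

\section{Introduction}

Parameter-robust preconditioners are usually derived for constant material parameters. In applications the parameters vary in space, and the obvious way to proceed is to evaluate the weights of the preconditioner pointwise. It is then important to know which heterogeneities the preconditioner tolerates.

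We study this question for the mixed form of the Hodge Laplace problem $(d\alpha^{-1}d^*+d^*d)u=f$ for $k$-forms in $n$ dimensions. The case $k=n$ is Darcy flow, and the cases $0<k<n$ include the vector Laplacians. Using the fitted norms of \cite{HKLP} and operator preconditioning \cite{MW}, Boon, Kraus, Luber and Lymbery \cite{BKLL} showed that
\begin{equation}\label{eq:P}
\mathcal P=\begin{bmatrix}\beta^{-1}I+d^*d&\\&\alpha I+d^*\beta d\end{bmatrix}^{-1},\qquad \beta=1+\alpha,
\end{equation}
is robust for all constants $\alpha>0$. Their inf-sup argument amounts to testing with the closed form $\beta\,dq$. When $\alpha$ varies, \eqref{eq:P} still makes sense, but for $k<n$ this test form is in general no longer closed.

The objective of this paper is to determine what happens then. The answer is governed by the Muckenhoupt characteristic $[\beta]$, the supremum over balls of the mean of $\beta$ times the mean of $\beta^{-1}$. On a convex polytope, for $0<k<n$ and any weight $\beta\ge1+\alpha$, we prove that the preconditioned operator $\mathcal{PA}$ satisfies
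\begin{equation}\label{eq:intro}
c\,([\beta]^\circ_0)^{1/2}\le\kappa(\mathcal{PA})\le C\,[\beta].
\end{equation}
Here $[\beta]^\circ_0$ involves only balls whose distance from the boundary is at least a fixed multiple of their radius. Neither exponent can be improved. On quasi-uniform meshes with local commuting projections, the upper bound persists, and the lower bound holds with exponent $1/4$ for balls of radius at least $h$. Thus \eqref{eq:P} tolerates the unbounded contrast of $\alpha=(\varepsilon+|x|)^{-a}$ with $0<a<n$ and $\varepsilon\to0$, but it does not tolerate a large jump across a single plane.

Preconditioners of the type \eqref{eq:P} with a scalar weight $\beta$ were analyzed for Darcy flow in \cite{PS}, for the Maxwell equations in \cite{GS}, and on closed Hilbert complexes in \cite[Appendix C]{BFKP}. The Hilbert complex results cover a variable $\alpha$ if it is absorbed into the inner product and one takes the constant $\beta=1+\norm{\alpha}_{L^\infty}$. The norms then depend everywhere on the largest value of $\alpha$, even if it is taken on a tiny set. For scalar diffusion problems, robustness with pointwise weights is commonly obtained from weighted Poincar\'e inequalities, which hold for quasi-monotone coefficients \cite{PeS}. By \eqref{eq:intro}, monotonicity does not suffice when $0<k<n$. The Muckenhoupt condition is known to be sufficient for the weighted stability of the Ritz projection on convex polytopes with $n\le3$ \cite{DDO,DRS}. We are not aware of earlier work that identifies it as the robustness criterion for a Hodge Laplace preconditioner.

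Our analysis starts from a two-sided estimate of the condition number by the weighted norms of the Hodge projection and of a potential operator. The projection enters only to the first power, so that the $A_2$ theorem for singular integrals \cite{Hy,Lo} gives the sharp upper bound. We prove the required kernel estimates for all $k$ and $n$. For $k=n-1$ and $n\le3$, the continuous ones are the Green's function estimates of \cite{GLRS,DDO}. The discrete ones are the counterpart of \cite[Proposition 4.4]{DRS}.

Section~\ref{sec:problem} introduces the problem and its discretization. Section~\ref{sec:kernel} recalls the weighted norm inequalities and establishes the kernel estimates. These are used in Section~\ref{sec:analysis} to prove the main result, Theorem~\ref{thm:main}. In Section~\ref{sec:tests} we work out three test cases analytically, and Section~\ref{sec:conclusion} concludes.

\section{The Hodge Laplace problem with a variable coefficient}\label{sec:problem}

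Let $\Omega\subset\R^n$, $n\ge2$, be a bounded open convex polytope and let $1\le k\le n$. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\Omega)$, $\iota_z$ for contraction with a vector $z$, and $\Omega(x,r)=\Omega\cap B(x,r)$. The de Rham complex $(H\Lambda^\bullet,d)$ carries no essential boundary conditions, and $d^*$ is the adjoint of $d$.

For $h>0$, let $\mathcal T_h$ belong to a quasi-uniform family of simplicial meshes, with maximal diameter $h$ and barycenters $x_T$. Let $V_h^\bullet\subset H\Lambda^\bullet$ be a subcomplex of piecewise polynomial forms of bounded degree that contains the Whitney forms. We assume throughout that there are projections $\pi_h:L^2\Lambda^j\to V_h^j$ that commute with $d$ and satisfy
\begin{equation}\label{eq:local}
\norm{\pi_hv}_{L^2(T)}\le C_\pi\norm{v}_{L^2(\Omega(x_T,C_\pi h))}\qquad\forall T\in\mathcal T_h.
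\end{equation}
Such projections are constructed in \cite{AG} for the trimmed spaces $\mathcal P_r^-\Lambda^\bullet$, including the Whitney forms, on meshes whose extended stars are contractible. The value $h=0$ stands for the continuous problem, with $V_0^j=H\Lambda^j$ and $\pi_0=I$. The constants hidden in $\lesssim$ and $\eqsim$ depend only on $\Omega$, $k$, the polynomial degree, the quasi-uniformity constants and $C_\pi$.

Set $V=V_h^k$ and $Q=V_h^{k-1}$. Let $\Pi_h$ be the $L^2$-orthogonal projection of $L^2\Lambda^k$ onto $dQ$, and write $\Pi=\Pi_0$. The following facts are standard \cite{AFW}.

\begin{lemma}[Exactness and Poincar\'e inequality]\label{lem:poincare}
We have $dQ=\{v\in V:dv=0\}$, and there is $c^P$, independent of $h\ge0$, such that $\norm{v-\Pi_hv}^2\le c^P\norm{dv}^2$ for all $v\in V$.
\end{lemma}

A \emph{weight} is a positive function $w$ with $w,w^{-1}\in L^\infty(\Omega)$. We write $\norm{v}_w^2=(wv,v)$ and $w(U)=\int_Uw$. Let $\alpha$ and $\beta$ be weights with $\beta\ge1+\alpha$, and put $\sigma=\beta^{-1}$. On $Y=V\times Q$, the mixed Hodge Laplacian $\mathcal A_h:Y\to Y'$ is given by the symmetric form
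\[
\mathfrak a((u;p),(v;q))=(du,dv)+(dp,v)+(u,dq)-(\alpha p,q).
\]
We equip $Y$ with the norm $\norm{(v;q)}_Y^2=\norm v_V^2+\norm q_Q^2$, where
\[
\norm v_V^2=\norm v_\sigma^2+\norm{dv}^2,\qquad \norm q_Q^2=\norm q_\alpha^2+\norm{dq}_\beta^2 .
\]
Its Riesz map $\mathcal P_h:Y'\to Y$ is the preconditioner \eqref{eq:P}, now with a general weight $\beta$. The operator $\mathcal P_h\mathcal A_h$ is self-adjoint on $Y$, and we denote its condition number by $\kappa_h$.

\section{Muckenhoupt weights and the Hodge projection}\label{sec:kernel}

\subsection{Weighted norm inequalities}

\begin{definition}
For a weight $w$ and $U\subset\Omega$, let $[w]_U=|U|^{-2}\,w(U)\,w^{-1}(U)$. The $A_2$ characteristic of $w$ is $[w]=\sup\{[w]_{\Omega(x,r)}:x\in\Omega,\ r>0\}$.
\end{definition}

Note that $[w]_U\ge1$ by the Cauchy--Schwarz inequality. We say that an operator $G$ has the kernel $K$ if $GF(x)=\int_\Omega K(x,y)F(y)\,dy$ outside the support of $F$. We will consider kernels with $K(y,x)=K(x,y)^T$ that satisfy, for some $\gamma\in(0,1)$,
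\begin{equation}\label{eq:CZ}
|K(x,y)|\le\frac{C_K}{|x-y|^n},\qquad |K(x,y)-K(x',y)|\le\frac{C_K|x-x'|^\gamma}{|x-y|^{n+\gamma}}\quad\text{if }|x-x'|\le\tfrac12|x-y|.
\end{equation}
Since $|\Omega(x,r)|\eqsim r^n$ for $x\in\Omega$ and $r\le\diam\Omega$, the domain is a space of homogeneous type, and the $A_2$ theorem applies in the following form.

\begin{theorem}[Hyt\"onen \cite{Hy}; Lorist {\cite[Theorem 6.1]{Lo}}]\label{thm:A2}
Let $G$ be bounded on $L^2\Lambda^k$ with a symmetric kernel satisfying \eqref{eq:CZ}. Then $\norm{GF}_w\le C[w]\norm F_w$ for every weight $w$, where $C$ depends only on $\Omega$, $\gamma$, $C_K$ and a bound for $\norm G$.
\end{theorem}

For integrable kernels, the square root of $[w]$ is enough.

\begin{lemma}\label{lem:radial}
Let $\varphi\ge0$ be nonincreasing on $(0,\infty)$ and let $\Phi F(x)=\int_\Omega\varphi(|x-y|)|F(y)|\,dy$. Then
\[
\norm{\Phi F}_w\lesssim[w]^{1/2}\norm F_w\int_0^{\diam\Omega}\varphi(r)r^{n-1}\,dr .
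\]
\end{lemma}

\begin{proof}
By superposition, it suffices to treat the indicator function of $(0,r)$. In that case, $|\Phi F(x)|^2\le w^{-1}(\Omega(x,r))\int_{\Omega(x,r)}|F|^2w$. We multiply by $w(x)$ and integrate to obtain
\[
\norm{\Phi F}_w^2\le\int_\Omega|F(y)|^2w(y)\,w(\Omega(y,2r))\,w^{-1}(\Omega(y,2r))\,dy\lesssim[w]\,r^{2n}\norm F_w^2.\qedhere
\]
\end{proof}

\subsection{The kernel of the Hodge projection}

We begin with a regularity estimate that holds up to the boundary.

\begin{lemma}\label{lem:holder}
There is $\gamma\in(0,1)$ with the following property. If $x_0\in\Omega$, $R\le\diam\Omega$, and $F\in L^2\Lambda^k$ vanishes on $\Omega(x_0,4R)$, then $u=\Pi F$ satisfies
\[
\norm u_{L^\infty(\Omega(x_0,R))}+R^\gamma|u|_{C^{0,\gamma}(\Omega(x_0,R))}\lesssim R^{-n/2}\norm u_{L^2(\Omega(x_0,4R))}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $u$ minimizes the Dirichlet integral.} Let $H_\nu$ be the space of $H^1$ $k$-forms $v$ with $\iota_\nu v=0$ on $\partial\Omega$, where $\nu$ is the normal. On a bounded convex domain, every element of $H\Lambda^k$ in the domain of $d^*$ belongs to $H_\nu$ \cite{Mi,Pa}. On a polytope we moreover have (cf.\ \cite{CDS})
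\begin{equation}\label{eq:gaffney}
(\nabla v,\nabla w)=(dv,dw)+(d^*v,d^*w)\qquad\forall v,w\in H_\nu .
\end{equation}
To see this, approximate $w$ by $\min\{1,m/|w|\}w$, so that $w$ may be assumed bounded. The faces of codimension at least two have zero $H^1$ capacity, so we may also assume that $w$ vanishes near them. By a partition of unity, $w$ is then supported in a ball that lies in $\Omega$ or meets $\Omega$ in a half ball. In the second case we extend $v$ and $w$ by pullback under the reflection. The components that are extended oddly have zero trace, so the extensions are in $H^1$. In both cases \eqref{eq:gaffney} reduces to $-\Delta=d^*d+dd^*$ in a ball.

The form $u-F$ lies in the kernel of $d^*$. Hence $\chi u=\chi(u-F)\in H_\nu$ for all $\chi\in C_c^\infty(B(x_0,4R))$. Since $u$ is closed and coclosed in $\Omega(x_0,4R)$, \eqref{eq:gaffney} gives
\begin{equation}\label{eq:minimal}
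(\nabla u,\nabla w)=0\qquad\text{for all $w\in H_\nu$ that vanish outside }B(x_0,3R).
\end{equation}
Write $D(x,r)=\int_{\Omega(x,r)}|\nabla u|^2$. Choosing $w=\chi^2u$ with a cutoff function $\chi$ yields
\begin{equation}\label{eq:caccioppoli}
D(x_0,2R)\lesssim R^{-2}\norm u^2_{L^2(\Omega(x_0,4R))}.
\end{equation}

\emph{Step 2: decay in a cone.} Suppose that, within a ball $B(z,b)\subset B(x_0,3R)$, the domain coincides with $z+\mathcal C$. Here $\mathcal C=\{y:\nu_i\cdot y<0,\ i\in I\}$ for some possibly empty set of facet normals $\nu_i$. The section $\Gamma=\mathcal C\cap S^{n-1}$ is a connected Lipschitz domain in the sphere. Let $X$ consist of the $\phi\in H^1(\Gamma;\Lambda^k\R^n)$ with $\iota_\nu\phi=0$ on $\partial\Gamma$, where $\nu$ is the normal of $\mathcal C$. By Rellich's theorem, there is $\mu>0$ such that each $\phi\in X$ admits a constant form $c\in X$ with
\[
\mu\norm{\phi-c}_{L^2(\Gamma)}^2\le\norm{\nabla_\Gamma\phi}_{L^2(\Gamma)}^2.
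\]
There are finitely many cones, so one $\mu$ serves for all. Put $\gamma=\min\{1/2,\mu/(2n)\}$ and $\lambda=n-2+2\gamma$.

For almost every $r<b$ we have $\phi=u(z+r\,\cdot)\in X$. By \eqref{eq:minimal}, we may compare $u$ in $\Omega(z,r)$ with the form whose value at $z+t\xi$, $\xi\in\Gamma$, is $c+(t/r)^{2\gamma}(\phi(\xi)-c)$. This gives
\[
D(z,r)\le\frac{1+4\gamma^2/\mu}{n-2+4\gamma}\,r^{n-2}\norm{\nabla_\Gamma\phi}_{L^2(\Gamma)}^2\le\frac r\lambda\,\partial_rD(z,r),
\]
where we used $2\gamma\lambda\le\mu$. Thus $r^{-\lambda}D(z,r)$ is nondecreasing on $(0,b]$.

\emph{Step 3: decay at every point.} Let $x\in\Omega(x_0,R)$ and $r<R$. We claim that
\begin{equation}\label{eq:morrey}
D(x,r)\lesssim(r/R)^\lambda D(x,R).
\end{equation}
The distances $t_i$ from $x$ to the facet hyperplanes divide $[r,R]$ into a bounded number of intervals $[a,b]$ with no $t_i$ in $(a,b)$. It suffices to show $D(x,a)\lesssim(a/b)^\lambda D(x,b)$ for each of them. This is trivial unless $a/b$, and hence $a$, is below a small constant depending on $\Omega$.

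In that case, the hyperplanes with $t_i\le a$ have a common point $z$ with $|x-z|\le Ca$, where we take $z=x$ if there are none. Indeed, $x$ solves one of finitely many linear systems up to a residual of size $a$. The residual of an inconsistent system is bounded below, and that of a consistent system controls the distance to the solution set. Within $B(x,b)$, the domain is now a cone with vertex $z$, and
\[
B(x,a)\subset B(z,(C+1)a)\subset B(z,b/2)\subset B(x,b).
\]
Step 2 therefore proves \eqref{eq:morrey}.

Finally, \eqref{eq:caccioppoli}, \eqref{eq:morrey} and the Poincar\'e inequality on the convex set $\Omega(x,r)$ give
\[
\inf_c\norm{u-c}_{L^2(\Omega(x,r))}^2\lesssim(r/R)^{n+2\gamma}\norm u^2_{L^2(\Omega(x_0,4R))}.
\]
Campanato's characterization of H\"older spaces completes the proof.
\end{proof}

On $\R^n$, the projection $\Pi_{\R^n}$ onto closed forms has the symbol $|\xi|^{-2}\,\xi\wedge\iota_\xi$. Differentiating the fundamental solution of the Laplacian twice shows that its convolution kernel is
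\begin{equation}\label{eq:free}
K_{\R^n}(z)=\frac{kI-n\,\hat z\wedge\iota_{\hat z}}{|S^{n-1}|\,|z|^n},\qquad\hat z=\frac z{|z|},\quad z\ne0.
\end{equation}
We extend forms by zero and set $\Omega^\delta=\{x\in\Omega:\dist(x,\partial\Omega)>\delta\}$.

\begin{lemma}\label{lem:kernel}
The projection $\Pi$ has a symmetric kernel $K_0$ that satisfies \eqref{eq:CZ}. Moreover, if $F$ vanishes outside $\Omega^\delta$, then
\begin{equation}\label{eq:interior}
\norm{\Pi F-\Pi_{\R^n}F}_{L^\infty(\Omega^\delta)}\lesssim\delta^{-n}\norm F_{L^1}.
\end{equation}
In particular, $|K_0(x,y)-K_{\R^n}(x-y)|\lesssim\delta^{-n}$ for distinct $x,y\in\Omega^\delta$.
\end{lemma}

\begin{proof}
Let $R=|x-y|/8$. By Lemma~\ref{lem:holder}, $\Pi$ maps $L^2(\Omega(x,4R))$ to $L^\infty(\Omega(y,R))$ with norm $\lesssim R^{-n/2}$. By duality, it maps $L^1(\Omega(y,R))$ to $L^2(\Omega(x,4R))$ with the same bound. A second use of Lemma~\ref{lem:holder} gives
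\[
\norm{\Pi F}_{L^\infty(\Omega(x,R))}+R^\gamma|\Pi F|_{C^{0,\gamma}(\Omega(x,R))}\lesssim R^{-n}\norm F_{L^1}
\]
for $F$ supported in $\Omega(y,R)$. An operator from $L^1$ to $L^\infty$ has a kernel bounded by its norm, so we obtain $K_0$, the size estimate, and the H\"older estimate for $|x-x'|<R$. For larger $|x-x'|$ the H\"older estimate follows from the size estimate.

Next, $HF=\Pi F-(\Pi_{\R^n}F)|_\Omega$ defines a self-adjoint operator with $\norm H\le1$. Each $HF$ is closed and coclosed in $\Omega$, hence harmonic. The mean value property gives $\norm{HF}_{L^\infty(\Omega^\delta)}\lesssim\delta^{-n/2}\norm{HF}$ for all $F$. By duality, $\norm{HF}\lesssim\delta^{-n/2}\norm F_{L^1}$ if $F$ vanishes outside $\Omega^\delta$. These two bounds imply \eqref{eq:interior}.
\end{proof}

\subsection{The kernel of the discrete Hodge projection}

To pass to $h>0$, we express the Galerkin error through the interpolation error by an identity of Kerzman--Stein type \cite{KS}. We then use Jaffard's theorem \cite{Ja} that polynomial off-diagonal decay is preserved under inversion. Since we need it for operator entries and uniformly in $h$, we include the short argument, which follows \cite{Su}. Let $\varrho(T,T')=1+|x_T-x_{T'}|/h$.

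\begin{lemma}\label{lem:discrete}
For $h>0$ we have
\begin{equation}\label{eq:blocks}
\norm{1_T(\Pi-\Pi_h)1_{T'}}\lesssim\varrho(T,T')^{-n-\gamma}\qquad\forall T,T'\in\mathcal T_h.
\end{equation}
The integral kernel $K_h$ of the finite rank operator $\Pi_h$ satisfies, almost everywhere,
\begin{equation}\label{eq:Kh}
|K_h(x,y)|\lesssim(h+|x-y|)^{-n},\qquad|K_h(x,y)-K_0(x,y)|\lesssim h^\gamma|x-y|^{-n-\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
Put $s=n+\gamma$, $\vartheta=\gamma/s$ and $|G|_*=\max_{T,T'}\varrho(T,T')^s\norm{1_TG1_{T'}}$. For fixed $T$, there are $\lesssim t^n$ elements with $\varrho(T,T')\le t$. Hence $\norm G\lesssim|G|_*$ by the Schur test. Splitting at $\varrho^s=|G|_*/\norm G$, we find that the row and column sums of the numbers $\norm{1_TG1_{T'}}$ are bounded by
\[
\max_T\sum_{T'}\min\{\norm G,|G|_*\varrho(T,T')^{-s}\}\lesssim\norm G^\vartheta|G|_*^{1-\vartheta}.
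\]
Together with $\varrho(T,T'')^s\lesssim\varrho(T,T')^s+\varrho(T',T'')^s$, this yields
\begin{equation}\label{eq:algebra}
|GG'|_*\lesssim|G|_*|G'|_*,\qquad|G^2|_*\lesssim|G|_*^{2-\vartheta}\norm G^\vartheta .
\end{equation}

We first show that $J=(I-\pi_h)\Pi$ satisfies $|J|_*\lesssim1$. For bounded $\varrho(T,T')$ we use $\norm J\lesssim1$. For large $\varrho(T,T')$ and $F$ supported in $T'$, \eqref{eq:CZ} shows that the oscillation of $\Pi F$ on $\Omega(x_T,(C_\pi+1)h)$ is $\lesssim h^{-n/2}\varrho(T,T')^{-s}\norm F$. Since $I-\pi_h$ annihilates constant forms, \eqref{eq:local} gives the claim.

Now let $E=\Pi-\Pi_h$. We have $JE=J$ because $J\Pi_h=0$. We also have $EJ=E$ because $\pi_h\Pi$ maps into $dQ$, and so $J^*E=E$. Therefore
\[
WE=J,\qquad W=I+J-J^*.
\]
As $J-J^*$ is skew-adjoint, $I\le W^*W\le C_WI$ with some $C_W\ge2$ independent of $h$. The operator $G=I-C_W^{-1}W^*W$ thus has $\norm G\le\tau:=1-C_W^{-1}$ and $|G|_*\lesssim1$, and
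\begin{equation}\label{eq:product}
E=C_W^{-1}\prod_{j\ge0}\bigl(I+G^{2^j}\bigr)\,W^*J .
\end{equation}
By \eqref{eq:algebra}, the numbers $a_j=|G^{2^j}|_*$ obey $a_{j+1}\le Ca_j^{2-\vartheta}\tau^{\vartheta2^j}$. Dropping the last factor gives $a_j\le\exp(C'(2-\vartheta)^j)$. Inserting this into the recursion shows that $\sum_ja_j\lesssim1$. Hence \eqref{eq:product} gives $|E|_*\lesssim1$, which is \eqref{eq:blocks}.

By scaling, a polynomial kernel of bounded degree on $T\times T'$ is bounded pointwise by $Ch^{-n}$ times its operator norm. This gives $|K_h|\lesssim h^{-n}$, and thus \eqref{eq:Kh} for $|x-y|\lesssim h$. For large $\varrho(T,T')$, the kernel $K_0$ differs on $T\times T'$ from the constant $K_0(x_T,x_{T'})$ by $O(h^{-n}\varrho^{-s})$. By \eqref{eq:blocks}, the polynomial kernel $K_h-K_0(x_T,x_{T'})$ has operator norm $O(\varrho^{-s})$, so it is pointwise $O(h^{-n}\varrho^{-s})$. This proves \eqref{eq:Kh} in the remaining case.
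\end{proof}

Note that \eqref{eq:Kh} also holds for $h=0$.

\section{Analysis of the preconditioner using Muckenhoupt weights}\label{sec:analysis}

\subsection{A two-sided estimate of the condition number}

For $F\in L^2\Lambda^k$, let $SF$ be the solution $p\in Q$ of $dp=\Pi_hF$ with the smallest norm $\norm p_\alpha$. It satisfies $(\alpha SF,z)=0$ for all closed $z\in Q$. We define
\[
N_\Pi=\sup_{F\ne0}\frac{\norm{\Pi_hF}_\beta}{\norm F_\beta}=\sup_{F\ne0}\frac{\norm{\Pi_hF}_\sigma}{\norm F_\sigma},\qquad N_S=\sup_{F\ne0}\frac{\norm{SF}_\alpha}{\norm F_\beta}.
\]
The two expressions for $N_\Pi$ agree by duality.

\begin{lemma}\label{lem:abstract}
With $\theta=(1+c^P)^{1/2}$, we have
\[
\max\{N_\Pi,\ \theta^{-1}N_S^2\}\le\kappa_h\le\theta^2+2N_\Pi+(1+N_S)^2 .
\]
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $\norm{\mathcal A_h}\le1$, and equality is attained at $(0;q)$ for a constant form $q$. Thus $\kappa_h$ is the best constant in $\norm x_Y\le\kappa_h\norm{\mathcal A_hx}_{Y'}$. Since $\mathfrak a$ is symmetric, such a bound also implies invertibility.

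For the upper bound, let $x=(u;p)$ with $\norm{\mathcal A_hx}_{Y'}\le1$. We bound the components in turn. Let $u_1=u-\Pi_hu$, so that $\norm{u_1}_V\le\theta\norm{du}$ by Lemma~\ref{lem:poincare} and $\sigma\le1$. Testing with $(u_1;0)$ gives $\norm{du}^2\le\norm{u_1}_V$, and hence $\norm{u_1}_V\le\theta^2$.

Testing with $(v;0)$, $v\in dQ$, gives $|(dp,v)|\le\norm v_\sigma$. By the Hahn--Banach theorem, $dp=\Pi_hF$ for some $F$ with $\norm F_\beta\le1$. The form $z=p-SF$ is closed, and testing with $(0;z)$ gives $\norm z_\alpha\le1$. Therefore $\norm p_Q\le1+N_S+N_\Pi$.

Finally, for every $G\in L^2\Lambda^k$,
\[
(\Pi_hu,G)=(u,dSG)=\mathfrak a(x,(0;SG))+(\alpha SF,SG)\le(N_S+N_\Pi+N_S^2)\norm G_\beta .
\]
So $\norm{\Pi_hu}_V\le N_S+N_\Pi+N_S^2$. The upper bound is the sum of these three estimates.

For the lower bounds, first take $x=(\Pi_hG;0)$. Then $\mathfrak a(x,(v;q))=(G,dq)$, so that $\norm{\Pi_hG}_\sigma\le\kappa_h\norm G_\sigma$. This shows $N_\Pi\le\kappa_h$.

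Next, take $p=SF$. The functional $(\alpha p,\cdot)$ vanishes on closed forms and $dQ$ is closed in $L^2$, so there is $u\in dQ$ with $(u,dq)=(\alpha p,q)$ for all $q\in Q$. By Lemma~\ref{lem:poincare},
\[
\mathfrak a((u;p),(v;q))=(F,\Pi_hv)\le\theta\norm F_\beta\norm v_V .
\]
It follows that $\norm p_\alpha^2=(u,dp)=(u,F)\le\norm u_\sigma\norm F_\beta\le\kappa_h\theta\norm F_\beta^2$.
\end{proof}

\subsection{Sufficiency of the Muckenhoupt condition}

\begin{lemma}\label{lem:NPi}
For all $h\ge0$, we have $N_\Pi\lesssim[\beta]$.
\end{lemma}

\begin{proof}
For $h=0$, combine Lemma~\ref{lem:kernel} and Theorem~\ref{thm:A2}. For $h>0$, fix a Lipschitz function $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. The kernel $\tilde K(x,y)=\chi(|x-y|/h)K_0(x,y)$ satisfies \eqref{eq:CZ} uniformly in $h$, and \eqref{eq:Kh} gives
\[
|K_h(x,y)-\tilde K(x,y)|\lesssim h^\gamma(h+|x-y|)^{-n-\gamma}.
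\]
By Lemma~\ref{lem:radial}, the integral operator with kernel $K_h-\tilde K$ has norm $\lesssim[w]^{1/2}$ with respect to any $\norm\cdot_w$. Taking $w=1$ shows that the integral operator with kernel $\tilde K$ is uniformly bounded on $L^2$, so Theorem~\ref{thm:A2} applies to it. Taking $w=\beta$ gives $N_\Pi\lesssim[\beta]+[\beta]^{1/2}$.
\end{proof}

Since $N_S$ is squared in Lemma~\ref{lem:abstract}, we cannot afford to estimate it through $N_\Pi$. We construct a potential of $\Pi_hF$ that is controlled by $F$ directly.

\begin{lemma}\label{lem:NS}
For all $h\ge0$ and $F\in L^2\Lambda^k$, there is $p\in Q$ with
\begin{equation}\label{eq:potential}
dp=\Pi_hF,\qquad|p(x)|\lesssim\int_\Omega|x-y|^{1-n}|F(y)|\,dy .
\end{equation}
Consequently, $N_S\lesssim[\beta]^{1/2}$.
\end{lemma}

\begin{proof}
Fix $B(a_0,3r_0)\subset\Omega$ and $\phi\in C_c^\infty(B(a_0,r_0))$ with integral one. The regularized Poincar\'e operator
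\[
\mathcal Rv(x)=\int_0^1(1-s)^{k-1}\int\phi(a)\,\iota_{x-a}v(x+s(a-x))\,da\,ds
\]
maps $L^2\Lambda^k$ to $H^1\Lambda^{k-1}$, and $d\mathcal Rv=v$ for closed $v$ \cite{CM}. Each component of the inner integral equals $(v,\psi)$ for a smooth form $\psi=\psi_{x,s}$ that is supported in $B=B(x+s(a_0-x),sr_0)$ and satisfies $|\nabla^j\psi|\le C_js^{-n-j}$. By convexity, the concentric ball $3B$ lies in $\Omega$. We claim that
\begin{equation}\label{eq:bump}
|\Pi_h\psi(y)|\lesssim(h+s+|x-y|)^{-n}.
\end{equation}

If $h+|x-y|\ge2s\diam\Omega$, this follows from the first bound in \eqref{eq:Kh}, because $\norm\psi_{L^1}\lesssim1$ and $B\subset B(x,s\diam\Omega)$. It remains to show $\norm{\Pi_h\psi}_{L^\infty}\lesssim s^{-n}$. By scaling, $|\Pi_{\R^n}\psi|\lesssim s^{-n}$. Hence $|\Pi\psi|\lesssim s^{-n}$, on $2B$ by \eqref{eq:interior} and outside $2B$ by \eqref{eq:CZ}. For $h>0$, summing \eqref{eq:blocks} over $T'$ then gives $\norm{\Pi_h\psi}_{L^2(T)}\lesssim h^{n/2}s^{-n}$, and an inverse inequality proves \eqref{eq:bump}.

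We use $(\Pi_hF,\psi)=(F,\Pi_h\psi)$ and integrate \eqref{eq:bump} over $s$ to obtain
\[
|\mathcal R\Pi_hF(x)|\lesssim\int_\Omega(h+|x-y|)^{1-n}|F(y)|\,dy .
\]
The right-hand side changes by a bounded factor when $x$ moves by $O(h)$. By \eqref{eq:local} and an inverse inequality, $p=\pi_h\mathcal R\Pi_hF$ obeys the same bound, and $dp=\pi_h\Pi_hF=\Pi_hF$. Finally, $\norm{SF}_\alpha\le\norm p_\beta\lesssim[\beta]^{1/2}\norm F_\beta$ by Lemma~\ref{lem:radial}.
\end{proof}

\subsection{Necessity of the Muckenhoupt condition}

The kernel \eqref{eq:free} vanishes for $k=n$. For $k<n$ it does not, and this is the source of the lower bounds.

\begin{lemma}\label{lem:positive}
Let $k<n$. There are $\varepsilon\in(0,1/4)$ and $\ell\ge4$, independent of $h$, $\alpha$ and $\beta$, with the following property. Suppose that $t=|x_0-y_0|>0$, $t\ge\ell h$ and $B(x_0,\ell t)\subset\Omega$, and put $U=B(x_0,\varepsilon t)$ and $U'=B(y_0,\varepsilon t)$. Then there is a constant $k$-form $e$ with $|e|=1$ such that
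\begin{equation}\label{eq:positive}
e\cdot K_h(x,y)e\gtrsim t^{-n}\qquad\text{for almost all }(x,y)\in U\times U'.
\end{equation}
Furthermore,
\begin{equation}\label{eq:pair}
\beta(U)\sigma(U')+\beta(U')\sigma(U)\lesssim N_\Pi^2\,t^{2n}.
\end{equation}
\end{lemma}

\begin{proof}
Since $k<n$, we can choose $e$ with $\iota_{x_0-y_0}e=0$. By \eqref{eq:free}, $e\cdot K_{\R^n}(x_0-y_0)e=k|S^{n-1}|^{-1}t^{-n}$. For small $\varepsilon$, at least half of this value is retained on $U\times U'$. There, Lemma~\ref{lem:kernel} and \eqref{eq:Kh} give
\[
|K_h(x,y)-K_{\R^n}(x-y)|\lesssim(\ell^{-n}+\ell^{-\gamma})\,t^{-n}.
\]
Thus \eqref{eq:positive} holds for large $\ell$. With $F=\sigma1_{U'}e$ and $G=\beta1_Ue$, we obtain
\[
t^{-n}\beta(U)\sigma(U')\lesssim(\Pi_hF,G)\le N_\Pi\norm F_\beta\norm G_\sigma=N_\Pi\bigl(\beta(U)\sigma(U')\bigr)^{1/2}.
\]
The same argument applies with $\beta$ and $\sigma$ exchanged.
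\end{proof}

Testing on separated balls is the classical way to show that a Muckenhoupt condition is necessary \cite[Chapter V]{St}. To obtain the sharp exponent, which is known for singular integrals on $\R^n$ \cite{LT}, we sum \eqref{eq:pair} over all scales. From now on, $L=1+2\ell^2/\varepsilon$.

\begin{lemma}\label{lem:necessity}
Let $k<n$ and $B=B(z,r)$, where $r\ge h$ and $B(z,Lr)\subset\Omega$. Then
\[
[\beta]_B\lesssim N_\Pi^2+(h/r)^nN_\Pi^4 .
\]
\end{lemma}

\begin{proof}
We split the integral of $\beta(x)\sigma(y)$ over $B\times B$ according to the size of $|x-y|$. For $t_j=2^{1-j}r$, $j\ge0$, consider the pairs with $t_j/2<|x-y|\le t_j$ and $|x-y|\ge\ell h$. A maximal $\varepsilon t_j/2$-separated subset of them has $\lesssim(r/t_j)^n$ elements, and the associated products $U\times U'$ of Lemma~\ref{lem:positive} cover them. By \eqref{eq:pair}, all pairs with $|x-y|\ge\ell h$ together contribute at most
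\[
C\sum_{j\ge0}(r/t_j)^nN_\Pi^2\,t_j^{2n}\lesssim N_\Pi^2\,r^{2n}.
\]

If $h>0$, the remaining pairs are covered by $\lesssim(r/h)^n$ products $U\times U$, where $U=B(x_0,2\ell h)$ and $x_0\in B$. Let $U'$ be a translate of $U$ by the distance $t=2\ell h/\varepsilon$. The choice of $L$ ensures that Lemma~\ref{lem:positive} applies. Since $|U'|^2\le\beta(U')\sigma(U')$,
\[
\beta(U)\sigma(U)\,|U'|^2\le\beta(U)\sigma(U')\cdot\beta(U')\sigma(U)\lesssim N_\Pi^4\,h^{4n}.
\]
These pairs therefore contribute $\lesssim N_\Pi^4r^nh^n$. We conclude by dividing by $|B|^2$.
\end{proof}

\subsection{Characterization of the robust weights}

Let $[\beta]_h^\circ$ be the supremum of $[\beta]_B$ over the balls in Lemma~\ref{lem:necessity}, with the value $1$ if there are none. Lemmas~\ref{lem:abstract}--\ref{lem:NS} and \ref{lem:necessity} now give our main result.

\begin{theorem}\label{thm:main}
Let $\Omega$ be a bounded convex polytope, let the discretization be as in Section~\ref{sec:problem}, and let $\alpha$ and $\beta\ge1+\alpha$ be weights. For $1\le k\le n$ and all $h\ge0$,
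\[
\kappa_h\lesssim[\beta].
\]
For $1\le k\le n-1$, we moreover have
\[
\kappa_0\gtrsim([\beta]_0^\circ)^{1/2},\qquad\kappa_h\gtrsim([\beta]_h^\circ)^{1/4}\quad(h>0).
\]
The constants are independent of $\alpha$, $\beta$ and $h$.
\end{theorem}

The difference between the two characteristics disappears if the contrast is bounded near the boundary, or if robustness is required for all samples of a medium.

\begin{corollary}\label{cor:iff}
Let $1\le k\le n-1$ and $\beta=1+\alpha$.
\begin{enumerate}
\item[(a)] Fix $\delta>0$ and $C_0\ge1$. Consider a family of pairs $(h,\alpha)$ with $0\le h\le\delta/(2L+2)$, such that $\sup\beta\le C_0\inf\beta$ on $\Omega\setminus\Omega^\delta$, and such that $\alpha$ is piecewise constant on $\mathcal T_h$ whenever $h>0$. Then $\kappa_h$ is bounded on the family if and only if $[1+\alpha]$ is.
\item[(b)] Let $\alpha>0$ and $\alpha^{-1}$ be locally bounded on $\R^n$, and let $A\in[1,\infty]$ be the supremum of $[1+\alpha]_B$ over all balls of $\R^n$. Let $\kappa^*$ be the supremum of $\kappa_0$ over the coefficients $\alpha(z+t\,\cdot)|_\Omega$ with $z\in\R^n$ and $t>0$. Then $A^{1/2}\lesssim\kappa^*\lesssim A$.
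\end{enumerate}
\end{corollary}

\begin{proof}
(a) Only necessity remains to be shown. Suppose that $\kappa_h$ is bounded, and let the constants depend on this bound, on $\delta$ and on $C_0$. Put $r_1=\delta/(L+1)$. For $h\le r\le r_1$, either $B(x,Lr)\subset\Omega$ or $\Omega(x,r)\subset\Omega\setminus\Omega^\delta$. In both cases $[\beta]_{\Omega(x,r)}\lesssim1$. For $r<h$, each element that meets $\Omega(x,r)$ fills a fixed fraction of $\Omega(x,2h)$, so $[\beta]_{\Omega(x,r)}\lesssim[\beta]_{\Omega(x,2h)}\lesssim1$.

For $r>r_1$, consider $U=\Omega(x,r_1)$ and $U'=\Omega(x',r_1)$ with $|x-x'|\le r_1/2$. Then
\[
\beta(U')\lesssim\sigma(U')^{-1}\le\sigma(U\cap U')^{-1}\lesssim\beta(U\cap U')\le\beta(U).
\]
Chaining a bounded number of such sets gives $\beta(\Omega)\lesssim\beta(U)$, and likewise $\sigma(\Omega)\lesssim\sigma(U)$. Hence $[\beta]_{\Omega(x,r)}\lesssim[\beta]_U\lesssim1$.

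(b) Every sample has characteristic $\lesssim A$, because $|\Omega(x,r)|\eqsim r^n$ for $r\le\diam\Omega$. Conversely, every ball of $\R^n$ is the image, under some map $x\mapsto z+tx$, of one fixed ball admissible in Lemma~\ref{lem:necessity}.
\end{proof}

Theorem~\ref{thm:main} also shows how to repair the preconditioner: any majorant of $1+\alpha$ with bounded characteristic will do. Besides the constant $1+\norm\alpha_{L^\infty}$, there is always one of the same size as $1+\alpha$ in an integral sense. Let $M$ be the Hardy--Littlewood maximal operator on $\R^n$, and extend $\alpha$ by zero.

\begin{corollary}\label{cor:repair}
Let $1\le k\le n$ and $s>1$. For any weight $\alpha$, the choice $\beta=1+(M(\alpha^s))^{1/s}$ gives
\[
\kappa_h\le C_s\quad(h\ge0),\qquad\norm\beta_{L^t(\Omega)}\le C_{s,t}\norm{1+\alpha}_{L^t(\Omega)}\quad(t>s),
\]
with constants independent of $\alpha$ and $h$.
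\end{corollary}

\begin{proof}
By the theorem of Coifman and Rochberg \cite{CR}, $w=(M(\alpha^s))^{1/s}$ satisfies $Mw\le Cw$, with $C$ depending only on $n$ and $s$. The same holds for $\beta=1+w$. The mean of $\beta$ on any ball is thus at most a multiple of its essential infimum there, which bounds $[\beta]$. Also, $w\ge\alpha$ almost everywhere, so Theorem~\ref{thm:main} applies. The second estimate is the boundedness of $M$ on $L^{t/s}$.
\end{proof}

\section{Analytical test cases}\label{sec:tests}

Throughout this section we use the original weight $\beta=1+\alpha$.

\subsection{Test case 1: a spherical inclusion}

For a single inclusion, the condition number can be determined up to constants.

\begin{theorem}\label{thm:inclusion}
Let $k<n$ and $B_*=B(x_*,r)$, where $B(x_*,2Lr)\subset\Omega$ and $Lh\le r$. Let $\alpha=\eta\ge1$ in $B_*$ and $\alpha=1$ elsewhere. Then
\[
[\beta]\eqsim[\beta]_h^\circ\eqsim\eta,\qquad\kappa_h\eqsim\eta^{1/2}+\eta r^2 .
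\]
\end{theorem}

\begin{proof}
Since $\sup\beta/\inf\beta\le\eta$, we have $[\beta]\le\eta$ and $N_\Pi\le\eta^{1/2}$. The ball $B(x_*,2r)$ shows that $[\beta]_h^\circ\gtrsim\eta$.

We apply Lemma~\ref{lem:positive} with $x_0=x_*$ and $t=2r$, so that $U\subset B_*$ and $U'\cap B_*=\emptyset$. Then \eqref{eq:pair} gives $N_\Pi^2\gtrsim\eta$. Next, take $F=1_{U'}e$ and $0\le\chi\in C_c^\infty(U)$ with $\int\chi\eqsim r^n$ and $|\nabla\chi|\lesssim r^{-1}$. By \eqref{eq:positive},
\[
r^n\lesssim(\Pi_hF,\chi e)=(SF,d^*(\chi e))\lesssim r^{n/2-1}\eta^{-1/2}\norm{SF}_\alpha .
\]
As $\norm F_\beta^2\eqsim r^n$, we find $N_S^2\gtrsim\eta r^2$.

To bound $N_S$ from above, let $\norm F_\beta\le1$ and take $p$ from \eqref{eq:potential}. For $n\ge3$, the Hardy--Littlewood--Sobolev inequality bounds $p$ in $L^{2n/(n-2)}$, and H\"older's inequality gives $\norm p_\alpha^2\lesssim1+\eta r^2$. For $n=2$, $p$ is a scalar function bounded in $L^4$, so $\norm p_{L^2(B_*)}^2\lesssim r$ and $\norm p_\alpha^2\lesssim1+\eta r$. Its mean $c$ over $B_*$ satisfies $c^2\lesssim r^{-1}$, and the Poincar\'e inequality on $B_*$ gives $\norm{p-c}_\alpha^2\lesssim1+r^{-1}+\eta r^2$. Since $\min\{\eta r,r^{-1}\}\le\eta^{1/2}$, we have $N_S^2\lesssim\eta^{1/2}+\eta r^2$ in all dimensions. Lemma~\ref{lem:abstract} completes the proof.
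\end{proof}

For fixed $r$ we obtain $\kappa_h\eqsim[\beta]$, and for $r\le\eta^{-1/4}$ we obtain $\kappa_h\eqsim([\beta]_h^\circ)^{1/2}$. Both exponents in \eqref{eq:intro} are therefore attained.

\subsection{Test case 2: a flat interface}

A large condition number can be caused by a few outlying eigenvalues, which a Krylov method removes quickly. The next example shows that the loss of robustness can be more serious. Let $\Omega=(0,1)^n$, $\eta>1$, and
\begin{equation}\label{eq:interface}
\alpha(x)=\begin{cases}1,&x_n<1/2,\\1+2(\eta-1)x_1,&x_n>1/2.\end{cases}
\end{equation}
The contrast of $\beta$ is $\eta$. Let $\rho_m(h)$ be the largest relative residual, over all right-hand sides, after $m$ steps of preconditioned MINRES. The residual is measured in the norm of $Y'$, which is the norm that the method minimizes.

\begin{theorem}\label{thm:interface}
Let $k<n$, let $\alpha$ be given by \eqref{eq:interface}, and put $\mu_*=2\sqrt\eta/(1+\eta)$. The spectrum of $\mathcal P_0\mathcal A_0$ contains $\Sigma=[-1,-\mu_*]\cup[\mu_*,1]$, and for every $m$,
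\[
\liminf_{h\to0}\rho_m(h)\ge\left(\frac{\sqrt\eta-1}{\sqrt\eta+1}\right)^m .
\]
\end{theorem}

\begin{proof}
We fix $\eta$ and move the origin to a point of the interface inside $\Omega$. Let $\beta_\pm$ be the one-sided limits of $\beta$ there, and put
\[
\bar\beta=\tfrac12(\beta_++\beta_-),\qquad\bar\sigma=\tfrac12(\beta_+^{-1}+\beta_-^{-1}),\qquad s=\operatorname{sign}x_n .
\]
Let $\omega=dx_2\wedge\dots\wedge dx_k$, with $\omega=1$ if $k=1$. Since $k<n$, it contains neither $dx_1$ nor $dx_n$. The Lipschitz functions $\phi=\cos(\lambda x_1)e^{-\lambda|x_n|}$ and $\psi=\sin(\lambda x_1)e^{-\lambda|x_n|}$ satisfy
\[
s\,d(\phi\,\omega)=d^*(\psi\,dx_1\wedge dx_n\wedge\omega),
\]
where $d^*=-\sum_j\iota_{e_j}\partial_j$ is applied pointwise. Take $\chi\in C_c^\infty(\R^n)$ equal to one near the origin, and define for large $\lambda$
\[
p=c_\lambda\,\chi(\lambda^{1/2}x)\,\phi\,\omega,\qquad w=c_\lambda\,\chi(\lambda^{1/2}x)\,\psi\,dx_1\wedge dx_n\wedge\omega,
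\]
with $c_\lambda$ such that $\norm{dp}=1$. Since $|d\phi|=\lambda e^{-\lambda|x_n|}$, we have $\norm p+\norm w=O(\lambda^{-1})$ and $\norm{s\,dp-d^*w}=O(\lambda^{-1/2})$. Consequently, as $\lambda\to\infty$,
\begin{equation}\label{eq:sign}
|(s\,dp,v)|\le o(1)(\norm v+\norm{dv})\qquad\forall v\in H\Lambda^k.
\end{equation}

On the support of $p$, the functions $\beta-\bar\beta$ and $\sigma-\bar\sigma$ are constant multiples of $s$, up to errors that tend to zero uniformly. Let $\mu=\pm(\bar\beta\bar\sigma)^{-1/2}$ and $x_\lambda=(\mu\bar\beta\,dp;p)$. For $y=(v;q)$, we apply \eqref{eq:sign} to $v$ and to $dq$ and find
\begin{align*}
\mathfrak a(x_\lambda,y)-\mu(x_\lambda,y)_Y
&=\mu^2\bar\beta\,((\bar\sigma-\sigma)dp,v)+\mu\,((\bar\beta-\beta)dp,dq)-(1+\mu)(\alpha p,q)\\
&=o(1)\norm y_Y .
\end{align*}
As $\norm{x_\lambda}_Y\ge1$, the number $\mu$ lies in the spectrum. Here $|\mu|=2\sqrt\tau/(1+\tau)$ with $\tau=\beta_+/\beta_-$, and $\tau$ takes all values in $(1,\eta)$ along the interface. The spectrum is closed, so it contains $\Sigma$.

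For fixed $\lambda$, we have $\pi_hx_\lambda\to x_\lambda$ in $\norm\cdot_Y$ as $h\to0$. Thus $\pi_hx_\lambda$ is an approximate eigenvector of the self-adjoint operator $\mathcal P_h\mathcal A_h$, and every point of $\Sigma$ is a limit of discrete eigenvalues. For symmetric matrices, $\rho_m(h)$ equals the minimum of $\max|P|$ on the eigenvalues, taken over polynomials $P$ of degree at most $m$ with $P(0)=1$ \cite{GG}. The minimizers are bounded by one at points that converge to $m+1$ distinct points of $\Sigma$, so their coefficients stay bounded as $h\to0$. Passing to a subsequence gives such a polynomial with $\max_\Sigma|P|\le\liminf_{h\to0}\rho_m(h)$.

The even part of $P$ is a polynomial of degree at most $\lfloor m/2\rfloor$ in $\mu^2\in[\mu_*^2,1]$. By the extremal property of the Chebyshev polynomials,
\[
\max_\Sigma|P|\ge\left(\frac{1-\mu_*}{1+\mu_*}\right)^{m/2}=\left(\frac{\sqrt\eta-1}{\sqrt\eta+1}\right)^m.\qedhere
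\]
\end{proof}

On sufficiently fine meshes, halving the residual thus takes at least of the order of $\sqrt\eta$ iterations in the worst case.

\subsection{Test case 3: Darcy flow}

The restriction $k<n$ in the lower bounds cannot be removed.

\begin{lemma}
Let $k=n$ and let $\alpha$ be nondecreasing in $x_n$. Then $\kappa_0\le3+(1+\diam\Omega)^2$.
\end{lemma}

\begin{proof}
Here $\Pi=I$, so $N_\Pi=1$ and we may take $c^P=0$. In vector notation, $p(x)=-e_n\int_{x_n}^\infty F(x',t)\,dt$ has divergence $F$. Monotonicity gives $\alpha(x)|p(x)|^2\le\diam\Omega\int(\alpha F^2)(x',t)\,dt$. Integrating over $\Omega$ yields $N_S\le\diam\Omega$, and we apply Lemma~\ref{lem:abstract}.
\end{proof}

In particular, the coefficient \eqref{eq:interface} gives a condition number $\kappa_0$ that is bounded in $\eta$ for $k=n$ and unbounded for every $k<n$.

\section{Conclusion}\label{sec:conclusion}

We have analyzed the preconditioner of \cite{BKLL} with pointwise weights on convex polytopes. For $0<k<n$, and in the two settings of Corollary~\ref{cor:iff}, it is robust exactly when $1+\alpha$ satisfies a uniform $A_2$ condition. The continuous bounds have sharp exponents, and a violation of the condition can slow down MINRES itself. A maximal function of the coefficient provides a weight that is always robust.

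Some questions remain open. The lower bounds use interior balls, so we have not characterized the coefficients that degenerate only at the boundary of a fixed domain. We do not know whether the discrete exponent $1/4$ can be raised to $1/2$; by Lemma~\ref{lem:necessity}, the loss comes from the mesh scale. The discrete analysis also relies on quasi-uniform meshes, and it does not address the cost of inverting the two diagonal blocks.

\end{document}
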